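# A short proof of the characterization of valid measures of information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frankel and Kamenica show that, with finitely many states and payoffs that may equal $-\infty$, a measure of information is the ex post value of news in some decision problem if and only if it satisfies Null-information, Positivity, and Order-invariance. I give a short proof of this theorem. It applies Order-invariance to one pair of signals: a signal that reveals the state, and a signal that either reveals the state or induces a given posterior. The resulting identity, together with Positivity, says that truthful reporting is optimal in an explicit decision problem whose value of information is the given measure. The proof uses no convex analysis and no auxiliary measure of uncertainty. The same identity yields their theorem on the consistency of measures of information and uncertainty.

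*JEL classification:* D80, D83

*Keywords:* value of information, order-invariance, proper scoring rules

## 1 Introduction

Suppose someone proposes a number $d(p,q)$ as the worth of news that takes a belief from $q$ to $p$. Is there a decision-maker for whom news is worth exactly that much? Frankel and Kamenica (2019), henceforth FK, settle this question for finite state spaces. Such a decision-maker exists precisely when $d$ vanishes at unchanged beliefs, is never negative, and has an expected total that is the same for both orders of reading two signals.

The substantial direction is the construction of the decision-maker. FK reach it through convex analysis.¹ They attach to $d$ a measure of uncertainty $H$ and show that expected information equals the expected fall in $H$. They deduce that $H$ is concave. From the fact that $d(p,q)+H(p)$ has the same mean under every distribution of posteriors, they conclude that it is affine in $p$. They identify its slope as a supergradient, so that $d$ is a Bregman divergence. Finally, they use the Bregman formula to compute optimal actions.

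This paper replaces those steps with one observation. Consider a signal that sometimes moves the belief from $q$ to $p$ and otherwise discloses the state. Read it before, or after, a signal that always discloses the state. The two orders give the same total except when the belief stops at $p$ on the way. Order-invariance therefore says that stopping at $p$ makes no difference on average. Writing $\delta_\omega$ for certainty that the state is $\omega$,

$$d(p,q)+\mathbb E_p[d(\delta_\omega,p)]=\mathbb E_p[d(\delta_\omega,q)].$$

Now ask a decision-maker to report a belief $a$, and charge her $d(\delta_\omega,a)$ in state $\omega$. The identity says that, when she believes $p$, reporting $q$ instead of $p$ costs her an extra $d(p,q)$. Since $d\ge 0$, the truthful report is optimal, and $d$ is her value of information.

Several ingredients are borrowed. The reporting problem is FK's, from their Proposition 6, and so is the idea of comparing a signal with full revelation, from their Lemma 2. The event that produces the posterior $p$ is the familiar one from Diaconis and Zabell (1982) and Kamenica and Gentzkow (2011). The identity itself is a known property of Bregman divergences, and Harremoës (2017) discusses both it and the associated scoring rule. The contribution here is to obtain the identity directly from the axioms, by making every posterior other than $p$ degenerate. I am not aware of an earlier proof of FK's theorem that does so.

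The closest later work I know is Chodrow (2025). He starts from a strictly convex, differentiable function and shows that a divergence whose mean is that function's Jensen gap must be its Bregman divergence. As in FK, the central step is to prove that a remainder is affine. The proof below has no such step.²

> ¹ Numbered results of FK, and descriptions of their proofs, refer to the December 2018 version of their paper.
>
> ² Hu and Wang (2026) characterize Jensen gaps of real random variables by a decomposition principle. Their object is a functional of a distribution, so it corresponds to an ex ante measure of information.

## 2 Set-up

The model is FK's, with no additional assumptions.

### 2.1 Beliefs and signals

The set of states $\Omega$ is finite. A belief $q\in\Delta(\Omega)$ assigns probability $q^\omega$ to $\omega$. Write $p\ll q$ if the support of $p$ is contained in that of $q$. Expectations run over the support only:

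$$\mathbb E_q[f(\omega)]=\sum_{\omega:\,q^\omega>0}q^\omega f(\omega).$$

Under the prior $q$, nature draws $\omega$ from $q$ and, independently, $x$ uniformly from $[0,1]$. A *signal* $\pi_\alpha$ partitions $\Omega\times[0,1]$ into finitely many non-empty measurable cells. Its realization $\alpha$ is the cell containing $(\omega,x)$.

For an event $s$ of positive probability, $q(s)$ is the conditional distribution of the state given $s$. Thus two signals together lead to the posterior $q(\alpha\cap\beta)$. Realizations of probability zero play no role. The symbol $\mathbb E$ without a subscript denotes expectation over $(\omega,x)$.

### 2.2 Decision problems

A *decision problem* $\mathcal D=(A,u)$ consists of a set of actions and payoffs $u:A\times\Omega\to\mathbb R\cup\{-\infty\}$. Two conditions are imposed: some action has a finite payoff in every state, and $\max_a\mathbb E_q[u(a,\omega)]$ is attained for every $q$. This maximum is then finite, so an action that is optimal at $q$ has finite payoffs on the support of $q$.

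Any selection $a^*(q)$ of optimal actions³ defines *a value of information* for $\mathcal D$:

$$v_{\mathcal D}(p,q)=\mathbb E_p\big[u(a^*(p),\omega)-u(a^*(q),\omega)\big],\qquad p\ll q.$$

The *cost of uncertainty* for $\mathcal D$ is

$$C_{\mathcal D}(q)=\mathbb E_q\Big[\max_a u(a,\omega)\Big]-\max_a\mathbb E_q[u(a,\omega)].$$

> ³ FK also let $a^*(q)$ be a lottery over optimal actions. The proofs cover this case as written, with $u(a^*(q),\omega)$ read as the lottery's expected payoff.

### 2.3 Measures of information and uncertainty

A *measure of information* is a real-valued function $d(p,q)$ on the pairs $p\ll q$, which are the belief changes that Bayes' rule permits. A *measure of uncertainty* is a real-valued function $H$ on $\Delta(\Omega)$.

Call $d$ *valid* if it is a value of information for some decision problem, and $H$ *valid* if it is the cost of uncertainty for some decision problem. They are *jointly valid* if a single problem serves for both. They are *coupled* if, for all $q$ and $\pi_\alpha$,

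$$\mathbb E[d(q(\alpha),q)]=\mathbb E[H(q)-H(q(\alpha))].$$

## 3 Main results

The three theorems in this section are due to FK. Theorem 1 is the main one. The proofs are collected in Section 3.5.

### 3.1 Valid measures of information

The axioms are as follows.

**(Null-information)** $d(q,q)=0$ for all $q$.

**(Positivity)** $d(p,q)\ge0$ for all $p\ll q$.

**(Order-invariance)** For all $q$, $\pi_\alpha$, and $\pi_\beta$,

$$\mathbb E\big[d(q(\alpha),q)+d(q(\alpha\cap\beta),q(\alpha))\big]=\mathbb E\big[d(q(\beta),q)+d(q(\alpha\cap\beta),q(\beta))\big].$$

**Theorem 1.** *The valid measures of information are exactly those that satisfy Null-information, Positivity, and Order-invariance.*

### 3.2 Valid measures of uncertainty

**Theorem 2.** *The valid measures of uncertainty are exactly the concave functions that vanish at every $\delta_\omega$.*

As FK note, this result is essentially classical. For completeness I include the usual proof, which builds a scoring rule from supporting hyperplanes (McCarthy 1956, Savage 1971, Gneiting and Raftery 2007). Nothing else in the paper depends on it.

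### 3.3 Consistency

Call $d$ a *Bregman divergence* of a concave function $H$ if, for all $p\ll q$,

$$d(p,q)=H(q)-H(p)+g(q)\cdot(p-q),$$

where $g(q)$ is a supergradient of $H$ at $q$ relative to the face $\{p:p\ll q\}$. That is, $H(p)\le H(q)+g(q)\cdot(p-q)$ on that face.⁴

**Theorem 3.** *Let $d$ and $H$ be valid. The following statements are equivalent:*

1. *$d$ and $H$ are jointly valid;*
2. *$d$ and $H$ are coupled;*
3. *$d$ is a Bregman divergence of $H$;*
4. *$H(q)=\mathbb E_q[d(\delta_\omega,q)]$ for all $q$.*

> ⁴ At boundary beliefs FK give the supergradient infinite coordinates. These contribute nothing on the face and make the inequality automatic off it, so the two definitions agree.

### 3.4 Checking validity

The proof of Theorem 1 turns on the identity from the introduction:

$$d(p,q)=\mathbb E_p\big[d(\delta_\omega,q)-d(\delta_\omega,p)\big]\qquad\text{for all }p\ll q.\tag{$*$}$$

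It supplies a test of validity that involves neither signals nor derivatives.

**Corollary 1.** *A measure of information is valid if and only if it satisfies Positivity and $(*)$.*

For example, Kullback–Leibler divergence has $d(\delta_\omega,q)=-\log q^\omega$, so $(*)$ is simply its definition. The identity also gives a quick proof of FK's result on metrics.

**Corollary 2.** *If there are at least two states, no metric on $\Delta(\Omega)$ satisfies Order-invariance.*

### 3.5 Proofs

**Lemma 1.** *Null-information and Order-invariance imply $(*)$.*

*Proof of Lemma 1.* Fix $p\ll q$, and choose $\varepsilon>0$ such that $\varepsilon p^\omega\le q^\omega$ for all $\omega$. Let

$$s=\{(\omega,x)\in\Omega\times[0,1]:\ p^\omega>0,\ x\le\varepsilon p^\omega/q^\omega\}.$$

Under the prior $q$, the probability that $s$ occurs and the state is $\omega$ equals $\varepsilon p^\omega$. Hence $q(s)=p$.

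Let $\pi_\beta$ reveal the state: its cells are the sets $\{\omega\}\times[0,1]$. Let $\pi_\alpha$ reveal the state unless $s$ occurs: its cells are $s$ and the non-empty sets $(\{\omega\}\times[0,1])\setminus s$.

Once the state is known, the belief stays put, and by Null-information the remaining signal adds nothing. So the total information in state $\omega$ is, almost surely:

| | $s$ occurs | $s$ does not occur |
|---|---|---|
| $\pi_\alpha$ first | $d(p,q)+d(\delta_\omega,p)$ | $d(\delta_\omega,q)$ |
| $\pi_\beta$ first | $d(\delta_\omega,q)$ | $d(\delta_\omega,q)$ |

By Order-invariance the two rows have the same expectation. Subtracting,

$$\varepsilon\,\mathbb E_p\big[d(p,q)+d(\delta_\omega,p)-d(\delta_\omega,q)\big]=0,$$

which is $(*)$. ∎

*Proof of Theorem 1.* Suppose $d$ satisfies the three axioms, so that $(*)$ holds by Lemma 1. Let $A=\Delta(\Omega)$ and

$$u(a,\omega)=\begin{cases}-d(\delta_\omega,a)&\text{if }a^\omega>0,\\-\infty&\text{if }a^\omega=0.\end{cases}$$

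Any action with full support has finite payoffs in all states. Fix a belief $p$. An action $q$ with $p\not\ll q$ has expected payoff $-\infty$. For an action $q$ with $p\ll q$, identity $(*)$ and Positivity give

$$\mathbb E_p[u(p,\omega)-u(q,\omega)]=d(p,q)\ge0.$$

The inequality shows that $a^*(p)=p$ is optimal, so $(A,u)$ is a decision problem. The equality shows that $d$ is its value of information under this selection.

Conversely, suppose $d=v_{\mathcal D}$. Null-information holds by definition, and Positivity holds because $a^*(p)$ is optimal at $p$. For Order-invariance, let $a_0,a_1,a_2$ be the actions selected at $q$, $q(\alpha)$, and $q(\alpha\cap\beta)$. Their payoffs are almost surely finite, because each of these beliefs almost surely has the true state in its support. Conditioning on $\alpha$ in the first line and on $\alpha\cap\beta$ in the second,

$$\begin{aligned}
\mathbb E[d(q(\alpha),q)]&=\mathbb E[u(a_1,\omega)-u(a_0,\omega)],\\
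\mathbb E[d(q(\alpha\cap\beta),q(\alpha))]&=\mathbb E[u(a_2,\omega)-u(a_1,\omega)].
\end{aligned}$$

The sum is $\mathbb E[u(a_2,\omega)-u(a_0,\omega)]$, which is unchanged when $\alpha$ and $\beta$ are interchanged. ∎

This completes the proof of the main theorem. The remaining results follow.

*Proof of Theorem 2.* For any decision problem,

$$C_{\mathcal D}(q)=\min_a\mathbb E_q\Big[\max_b u(b,\omega)-u(a,\omega)\Big].$$

This is a finite minimum value of functions that are linear in $q$ with coefficients in $[0,\infty]$. It is therefore concave, and it vanishes at each $\delta_\omega$.

Conversely, let $H$ be concave with $H(\delta_\omega)=0$ for all $\omega$. A real-valued concave function on a convex subset of Euclidean space has a supergradient at every point of that subset's relative interior (Rockafellar 1970, Theorem 23.4). Each belief $a$ lies in the relative interior of the face $\{q:q\ll a\}$. Hence there is a real-valued function $\ell_a$ on the support of $a$ such that

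$$\mathbb E_q[\ell_a(\omega)]\ge H(q)\quad\text{for all }q\ll a,\qquad\text{with equality at }q=a.$$

Take $A=\Delta(\Omega)$, with $u(a,\omega)=-\ell_a(\omega)$ if $a^\omega>0$ and $u(a,\omega)=-\infty$ otherwise. Actions with full support have finite payoffs, and $\max_a\mathbb E_q[u(a,\omega)]=-H(q)$ is attained at $a=q$. In particular, $\max_a u(a,\omega)=-H(\delta_\omega)=0$. So $(A,u)$ is a decision problem whose cost of uncertainty is $H$. ∎

*Proof of Theorem 3.* (1) ⇔ (4). Let $\mathcal D$ be any problem for which $d$ is a value of information. There is at least one, because $d$ is valid. On the support of $q$,

$$d(\delta_\omega,q)=\max_a u(a,\omega)-u(a^*(q),\omega).$$

Averaging gives $C_{\mathcal D}(q)=\mathbb E_q[d(\delta_\omega,q)]$. Thus $H$ is the cost of uncertainty for such a problem exactly when (4) holds.

(4) ⇒ (3). By Theorem 1 and Lemma 1, $d$ satisfies Positivity and $(*)$. Let $g(q)^\omega=d(\delta_\omega,q)$ on the support of $q$, and let $g(q)^\omega=0$ elsewhere. By (4), $H(q)=g(q)\cdot q$. So $(*)$ reads

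$$d(p,q)=g(q)\cdot p-H(p)=H(q)-H(p)+g(q)\cdot(p-q).$$

Positivity is then the supergradient inequality.

(3) ⇒ (2). Put $p=q(\alpha)$ and take expectations. The linear term vanishes because $\mathbb E[q(\alpha)]=q$.

(2) ⇒ (4). Apply the definition of coupling to the signal that reveals the state. Any cost of uncertainty is zero at $\delta_\omega$, so the result is (4). ∎

*Proof of Corollary 1.* A valid measure satisfies Positivity and $(*)$ by Theorem 1 and Lemma 1. Conversely, the construction in the proof of Theorem 1 uses only these two properties. ∎

*Proof of Corollary 2.* Suppose a metric $d$ satisfies Order-invariance. It also satisfies Null-information, and hence $(*)$. Take distinct beliefs $p$ and $q$ with full support. The triangle inequality gives

$$d(\delta_\omega,q)-d(\delta_\omega,p)\le d(p,q)\qquad\text{for every }\omega.$$

By $(*)$, the $p$-average of the left side is $d(p,q)$, so equality holds in every state. Interchanging $p$ and $q$ and adding the two equalities gives $d(p,q)+d(q,p)=0$. This is impossible for a metric. ∎
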